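# Compute-Optimal Pretrain–Fine-tune at Every Budget and Beyond Ridge Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

When pretraining and fine-tuning share a budget of $T$ compute units, one must decide when to switch between them. For gradient descent on ridge regression, Buna, Liu and Rebeschini locate the best switch within about one unit of an affine function of $T$, once $T$ exceeds a threshold that depends on spectral gaps. In this paper, we give a localisation law with no threshold, valid for smooth strongly convex objectives. At every budget, the optimal split lies within $1/2+\varepsilon_T$ of an explicit predictor, and $\sum_T\varepsilon_T^2$ is bounded by a polynomial in the conditioning of the problem, with no further dependence on dimension or spectral gaps. For large budgets we recover an affine law with the optimal constant $1/2$, and extend it to non-convex objectives with non-degenerate limits. We also prove that the no-kernel-hitting condition of the earlier work is both necessary and sufficient. Technically, the analysis combines an exact comparison of adjacent splits with the almost-monotonicity of a Rayleigh quotient along gradient descent.

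## 1 Introduction

A model that is pretrained and then fine-tuned draws on one compute budget in two phases. Stopping the first phase early leaves an upstream error, and stopping it late leaves too few iterations for the downstream task.

Buna, Liu and Rebeschini [1] formalise this trade-off as follows. Gradient descent (GD) spends $t\in\{0,\dots,T\}$ compute units on an objective $R_{\rm pre}$ and the other $T-t$ units on $R_{\rm fine}$. The displacement $\Delta_t$ produced by the second phase is compared with the difference $\Delta=\widehat w'-\widehat w$ of the two minimisers, through
$$f_T(t):=\|\Delta_t-\Delta\|_M^2 .$$
They treat ridge regression, with $M$ the fine-tuning Hessian or the downstream empirical covariance. The second choice requires a no-kernel-hitting condition. Their main theorem states that, for $T\ge T_0$, the function $f_T$ has at most two minimisers, each satisfying
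$$|t^*-(\theta^*T+s^*)|\le 1+Ce^{-\delta T}.\tag{1}$$
Here $\theta^*$ and $s^*$ are computed from the slowest active eigenspace of each phase.

The proof of (1) waits until these two eigenspaces dominate all the others. Hence $T_0$, $C$ and $\delta$ depend on spectral gaps and on how much signal the slowest eigenspaces carry. In high dimension both can be very small, even for a well-conditioned problem. The proof also needs both objectives to be quadratic. This leads to our question:

> *Can the optimal split be located at every budget, without spectral gaps and without quadratic objectives?*

### 1.1 Our contributions and technical challenges

**Localisation at every budget.** We replace the slowest eigenspaces by the two optimisation residuals at the allocation where their lengths cross. This gives an explicit predictor $\widehat t_T$. Our main result (Theorem 3) shows that, for strongly convex objectives with bounded Lipschitz Hessians,
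$$|t^*-\widehat t_T|\le \tfrac12+\varepsilon_T\quad\text{for all }T\ge1,\qquad \sum_{T\ge1}\varepsilon_T^2\le\kappa^{C_0}.$$
Here $C_0$ is an absolute constant and $\kappa$ measures conditioning. For ridge regression we also obtain a gap-free bound of order $1/T$ on each $\varepsilon_T$. Proposition 4 gives $d$-dimensional problems on which our predictor is within one unit of the optimum once $T$ is of order $\ln d$. On the same problems, the prediction in (1) needs $T$ of order $d$.

**The optimal constant, and non-convex objectives.** Theorem 5 replaces the constant $1$ in (1) by $1/2$, using a corrected offset. This constant cannot be reduced, and the result implies (1). It also holds for non-convex objectives whose training runs converge to non-degenerate minima. For this class, it answers the question in [1] of whether the bottleneck principle survives in nonlinear models. A pilot run with an overhead of $O(\ln^2T)$ units estimates both terms of the law (Proposition 9).

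**The optimal split under kernel hitting.** A two-dimensional example in [1] shows that (1) can fail without the no-kernel-hitting condition. Theorem 7 shows that it fails on every instance violating that condition, and locates the optimum on those instances.

**An analysis without a dominant eigenspace.** Without a gap, the direction of a GD residual can keep turning for an arbitrarily long time. We show that its increments are nevertheless square-summable, with a uniform bound. This suffices because the optimal split is decided within a window of bounded length.

### 1.2 Related work

**Compute allocation.** The closest work is [1], and we know of no later strengthening of (1). We take from it the allocation problem, the active sets, and the strategy of excluding both tails before analysing a central window. Ardestani-Jaafari, Hare and Huang [2] allocate iterations among strongly convex objectives by minimising a cost model built from convergence bounds. Patel et al. [3] optimise a multistage allocation numerically from approximate dynamics, and Seto et al. [4] use fitted scaling laws. These three works study other criteria and do not locate the minimisers of $f_T$.

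**Gap-free spectral analysis.** The monotonicity of the Rayleigh quotient under the power method is classical, as is its accuracy without a spectral gap [5, 6]. Foias and Saut [7] use an almost monotone Dirichlet quotient for a nonlinear evolution equation. Lemma 10 and the proof of Theorem 3(ii) adapt these ideas.

**Asymptotic directions of gradient descent.** The approach of a convergent orbit along an eigenvector is a classical topic in difference equations [8, 9]. Bégout et al. [10] study it for GD. Lemma 12 is a statement of this known type, which we prove in the form we need.

### 1.3 Notation and organisation of the paper

We write $[T]=\{0,\dots,T\}$ and use $\|\cdot\|$ for the Euclidean and operator norms. For $M\succeq0$, let $\|x\|_M=(x^\top Mx)^{1/2}$ and $\cos_M(x,y)=x^\top My/(\|x\|_M\|y\|_M)$. Rescaling $M$ does not change the minimisers of $f_T$, so we always normalise $\|M\|=1$.

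Section 2 describes the settings and Section 3 states the results. Appendix A collects notation, Appendix B sketches the main proof, and Appendix C contains all proofs.

## 2 Problem settings

**Two-phase gradient descent.** As in [1], iterations have integer costs $c_{\rm p},c_{\rm f}$, and the budget is $TL$ with $L=\operatorname{lcm}(c_{\rm p},c_{\rm f})$. One unit buys $p=L/c_{\rm p}$ pretraining iterations or $q=L/c_{\rm f}$ fine-tuning iterations. With step-sizes $\eta,\eta'$, the corresponding maps are
$$\Phi:=(\mathrm{id}-\eta\nabla R_{\rm pre})^{\circ p},\qquad \Psi:=(\mathrm{id}-\eta'\nabla R_{\rm fine})^{\circ q}.$$
From an initial point $w_0$, we have $\Delta_t=\Psi^{T-t}(\Phi^t(w_0))-\Phi^t(w_0)$. Let $\mathcal T^*_T:=\arg\min_{t\in[T]}f_T(t)$. Define the two residuals and their interaction by
$$x_t:=\widehat w-\Phi^t(w_0),\qquad y_\tau:=\widehat w'-\Psi^\tau(\widehat w),\qquad r_{t,\tau}:=\Psi^\tau(\widehat w-x_t)-\Psi^\tau(\widehat w).$$

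**(S) Strongly convex objectives.** The Hessian of $R_{\rm pre}$ is $\varrho$-Lipschitz and has spectrum in $[\underline\lambda,\overline\lambda]\subset(0,1/\eta)$. The same holds for $R_{\rm fine}$ with primed constants. The minimisers satisfy $w_0\ne\widehat w\ne\widehat w'$, and $M\succ0$ is arbitrary. An example is $\ell_2$-regularised logistic regression.

**(R) Ridge regression.** This is the setting of [1]. Here $w_0=0$ and $R_{\rm pre}(w)=\frac1{2n}\|Xw-Y\|^2+\frac\gamma2\|w\|^2$, and $R_{\rm fine}$ is defined likewise from $X',Y',n',\gamma'$. The Hessians satisfy $0\prec\eta H\prec I$ and $0\prec\eta'H'\prec I$. The matrix $M$ is proportional to $H'$ or to $\widehat\Sigma'=X'^\top X'/n'$.

Let $P_i,P'_j$ be the eigenspace projectors of $H,H'$, ordered by increasing eigenvalue. We assume that the active sets
$$\mathcal I=\{i:\|P_i\widehat w\|_M>0\},\qquad\mathcal I'=\{j:\|P'_j\Delta\|_M>0\}$$
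are non-empty, with least elements $i^*,j^*$. The empty cases are treated in [1].

Put $G=-p\ln(I-\eta H)$ and $G'=-q\ln(I-\eta'H')$. In this setting we discard the inactive components, and redefine
$$x_t=e^{-tG}\sum_{i\in\mathcal I}P_i\widehat w,\qquad y_\tau=e^{-\tau G'}\sum_{j\in\mathcal I'}P'_j\Delta,\qquad r_{t,\tau}=-e^{-\tau G'}x_t .$$
The Hessian bounds are the extreme eigenvalues of $H,H'$, and $\varrho=\varrho'=0$.

**(N) Non-convex objectives.** Both objectives have locally Lipschitz Hessians, and $M\succ0$. Pretraining from $w_0$ converges to a point $\widehat w$, and fine-tuning from $\widehat w$ converges to a point $\widehat w'$. Neither run reaches its limit in finitely many steps. The Hessians $H,H'$ at the respective limits satisfy $0\prec\eta H\prec I$ and $0\prec\eta'H'\prec I$. Setting (S) is a special case.

**Conditioning.** In (S) and (R), define
$$\underline\mu=-p\ln(1-\eta\underline\lambda),\qquad\overline\mu=-p\ln(1-\eta\overline\lambda),\qquad N=\frac{p\eta\overline\lambda\,\varrho\,\|x_0\|}{\underline\lambda(1-\eta\overline\lambda)}.$$
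Define $\underline\nu,\overline\nu,N'$ in the same way from $q$, $y_0$ and the primed constants. The *visibility* is
$$\omega:=\sqrt{\lambda_{\min}(M)}\ \text{ in (S)},\qquad \omega:=\inf_{t,\tau\in\mathbb N_0}\min\left\{\frac{\|x_t\|_M}{\|x_t\|},\frac{\|y_\tau\|_M}{\|y_\tau\|}\right\}\ \text{ in (R)}.$$
Finally, set
$$\kappa:=\max\{2,\ \overline\mu,\ \overline\nu,\ 1/\underline\mu,\ 1/\underline\nu,\ N,\ N',\ 1/\omega\}.$$
For ridge regression under the $H'$ norm, $N=N'=0$ and $1/\omega\le\sqrt{\operatorname{cond}(H')}$. There, $\kappa$ is bounded in terms of the costs, the step-sizes and the extreme eigenvalues alone.

## 3 Localisation of the optimal pretrain/fine-tune split

We first express the criterion through the residuals.

**Lemma 1.** *In all three settings, $f_T(t)=\|x_t+r_{t,T-t}-y_{T-t}\|_M^2$ and $r_{t,0}=-x_t$. In (S) and (R), if $\kappa<\infty$, then*
$$\|r_{t,\tau}\|_M\le e^{-\tau/\kappa}\|x_t\|\quad(\tau\ge0),\qquad \|x_t+r_{t,\tau}\|_M\ge\frac{\|x_t\|}{2\kappa^2}\quad(\tau\ge1).$$

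### 3.1 Warm-up with two adjacent allocations

Suppose that moving one unit to pretraining shrinks the upstream error and enlarges the downstream error. Whether the move helps can be decided exactly. For $\alpha,\beta>0$ and $c_0,c_1\in[-1,1]$, let
$$\zeta(\alpha,\beta,c_0,c_1):=\frac12\ln\frac{\sinh\alpha}{\sinh\beta}+\operatorname{arsinh}\frac{c_1e^{-\alpha}-c_0e^{-\beta}}{\sqrt{(1-e^{-2\alpha})(1-e^{-2\beta})}}.$$

**Lemma 2.** *Let $a_0,a_1,b_0,b_1$ be vectors with positive $M$-seminorms, and put*
$$\alpha=\ln\frac{\|a_0\|_M}{\|a_1\|_M},\quad\beta=\ln\frac{\|b_1\|_M}{\|b_0\|_M},\quad z=\frac12\ln\frac{\|b_0\|_M\|b_1\|_M}{\|a_0\|_M\|a_1\|_M},\quad c_i=\cos_M(a_i,b_i).$$
*If $\alpha,\beta>0$, then $\|a_1-b_1\|_M^2-\|a_0-b_0\|_M^2$ has the sign of $z-\zeta(\alpha,\beta,c_0,c_1)$.*

For rates $\mu,\nu>0$ and vectors $x,y$ with $c=\cos_M(x,y)$, define the *discrete offset*
$$\sigma(\mu,\nu,x,y):=\frac1{\mu+\nu}\left(\ln\frac{\|x\|_M}{\|y\|_M}+\zeta(\mu,\nu,c,c)\right).\tag{2}$$
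Consider the two-mode model $g(s)=\|e^{-\mu s}x-e^{\nu s}y\|_M^2$. By Lemma 2, $g(s+1)-g(s)$ has the sign of $s+\frac12-\sigma$. On any grid of unit spacing, $g$ is therefore minimised exactly at the points nearest to $\sigma$.

### 3.2 General cases: every budget

Define the local contraction rates
$$\mu(t):=\ln\frac{\|x_t\|}{\|x_{t+1}\|},\qquad\nu(\tau):=\ln\frac{\|y_\tau\|}{\|y_{\tau+1}\|}.$$
The *balance point* $t_b$ is the least $t\in[T]$ with $\|x_t\|\le\|y_{T-t}\|$, or $T$ if there is none. With $\tau_b=T-t_b$, our predictor is
$$\widehat t_T:=\text{the projection onto }[0,T]\text{ of }\quad t_b+\sigma\big(\mu(t_b),\nu(\tau_b),x_{t_b},y_{\tau_b}\big).$$
Given $t_b$, it uses two rates, two lengths and one angle, as $\theta^*T+s^*$ does. These quantities are now measured at the budget under consideration.

**Theorem 3 (Localisation at every budget).** *There is an absolute constant $C_0$ with the following property. Assume (S), or (R) with $\omega>0$, and let*
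$$\varepsilon_T:=\max_{t^*\in\mathcal T^*_T}\left(|t^*-\widehat t_T|-\tfrac12\right)_+ .$$

*(i) We have $\sum_{T\ge1}\varepsilon_T^2\le\kappa^{C_0}$. In particular, $\mathcal T_T^*\subseteq\{\lfloor\widehat t_T\rfloor,\lceil\widehat t_T\rceil\}$ for all but at most $4\kappa^{C_0}$ budgets.*

*(ii) In (R), we also have $\varepsilon_T\le\kappa^{C_0}\Lambda/T$ for every $T\ge1$, where*
$$\Lambda:=1+\ln\frac{\|x_0\|}{\|P_{i^*}x_0\|}+\ln\frac{\|y_0\|}{\|P'_{j^*}y_0\|}+\left|\ln\frac{\|x_0\|}{\|y_0\|}\right|.$$

Part (i) includes the budgets at which the optimum is $0$ or $T$, and it allows the slowest eigenspaces to carry arbitrarily little signal. In part (ii), that signal enters only through a logarithm. The next example shows that no affine predictor satisfies such a theorem.

**Proposition 4.** *For every odd $J\ge3$ there is a ridge problem in dimension $J+1$, with $\kappa=2$ and $\Lambda=1+\frac12\ln J$, for which*
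$$t^*=\frac T2-\frac14\ln T+O(1)\quad(1\le T\le J),\qquad\text{whereas}\qquad\theta^*T+s^*=\frac T2-\frac14\ln J .$$
*Every affine function of $T$ misses $t^*$ by at least $\frac1{16}\ln J-O(1)$ at some $T\le J$. All implied constants are absolute.*

On these problems, the prediction in (1) has error $\frac14\ln(J/T)+O(1)$ for $T\le J$. The error of $\widehat t_T$ is at most $\frac12+O(\min\{1,(\ln J)/T\})$.

### 3.3 General cases: large budgets and non-convex objectives

An early checkpoint could produce the correct update by accident. We exclude this through the *no-hitting* condition
$$\liminf_{T\to\infty}f_T(t)>0\quad\text{for every fixed integer }t\ge0.\tag{NH}$$
In (S) and (R) we have $f_T(t)\to\|x_t\|_M^2$, so there (NH) is automatic whenever $M\succ0$. Under the $\widehat\Sigma'$ seminorm it is equivalent to the no-kernel-hitting condition of [1]. In (N), it fails at $t$ only if $\Phi^t(w_0)+\Delta$ is a limit point of the fine-tuning run started at $\Phi^t(w_0)$.

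**Theorem 5 (Nearest-integer law).** *Assume (N) or (R). There are eigenvalues $\lambda,\lambda'$ of $H,H'$, with eigenvectors $u^*,v^*$, such that*
$$e^{\mu^*t}x_t\to u^*,\qquad e^{\nu^*\tau}y_\tau\to v^*,\qquad\text{where }\ \mu^*=-p\ln(1-\eta\lambda),\quad\nu^*=-q\ln(1-\eta'\lambda').$$
*Put $\theta^*=\nu^*/(\mu^*+\nu^*)$ and $\sigma^*=\sigma(\mu^*,\nu^*,u^*,v^*)$. If (NH) holds, there are problem-dependent $C,\delta>0$ such that every $t^*\in\mathcal T^*_T$ satisfies*
$$|t^*-(\theta^*T+\sigma^*)|\le\tfrac12+Ce^{-\delta T}.$$

**Remark 6.** In (R), $u^*=P_{i^*}\widehat w$ and $v^*=P'_{j^*}\Delta$, so $\theta^*$ is the fraction in (1). The offset $s^*$ of [1] is the unique critical point of $g(s)=\|e^{-\mu^*s}u^*-e^{\nu^*s}v^*\|_M^2$. Since $g(\sigma^*-\frac12)=g(\sigma^*+\frac12)$, Rolle's theorem gives $|s^*-\sigma^*|<\frac12$. Thus Theorem 5 implies (1), together with the bound of two minimisers for large $T$.

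If $\theta^*$ is irrational, then $\theta^*T$ is equidistributed modulo one. In that case no choice of offset allows a constant below $\frac12$. Moreover, on a set of budgets of density one, the optimum is unique and equals the integer nearest to $\theta^*T+\sigma^*$.

### 3.4 General cases: the fine-tuning data geometry

Consider (R) under the $\widehat\Sigma'$ seminorm. The vectors $y_\tau$ lie in the range of $M$, and $\|x_t\|_M/\|x_t\|\to\|u^*\|_M/\|u^*\|>0$. Hence (NH) is equivalent to $\omega>0$, and under it both Theorems 3 and 5 apply. We now treat the remaining instances.

**Theorem 7 (Localisation under kernel hitting).** *Assume (R), and suppose that (NH) fails. Let $t_{\rm h}$ be the least integer $t\ge0$ with $\|x_t\|_M=0$. There are $C,\delta>0$ such that, for all large $T$, every $t^*\in\mathcal T^*_T$ satisfies*
$$t^*=t_{\rm h}\qquad\text{or}\qquad|t^*-(\theta^*T+s^*)|\le Ce^{-\delta T}.$$
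*The second alternative requires $\cos_M(u^*,v^*)=1$, and it cannot occur at two consecutive large budgets. Consequently, in (R), the optimal fractions $t^*/T$ converge to $\theta^*$ if and only if (NH) holds.*

For Gaussian designs, the visibility is bounded below independently of the dimension, even when $\widehat\Sigma'$ is singular.

**Proposition 8.** *In (R) under the $\widehat\Sigma'$ seminorm, fix the pretraining problem and its step-size. Let $X'$ have independent standard Gaussian entries, with $\chi=d/n'\ne1$. There are $c,C>0$ depending only on $\chi$ such that $\omega\ge c$ with probability at least $1-Cde^{-cn'}$.*

### 3.5 Estimating the optimal split

Both terms of Theorem 5 can be estimated from GD iterates and the matrix $M$. Let $h=\lceil\ln^2T\rceil$. Given a sequence $(w^{(j)})$, put $d_j=w^{(j+1)}-w^{(j)}$. Define its empirical rate as $\alpha=\ln(\|d_h\|/\|d_{h+1}\|)$ and its empirical amplitude as $e^{\alpha h}d_h/(1-e^{-\alpha})$.

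Let $(\widetilde\mu,\widetilde u)$ be these quantities for $w^{(j)}=\Phi^j(w_0)$. Let $(\widetilde\nu,\widetilde v)$ be those for the pilot run $w^{(j)}=\Psi^j(\Phi^{h^2}(w_0))$.

**Proposition 9.** *Assume (N) or (R), together with (NH). For every fixed $k$, as $T\to\infty$, every $t^*\in\mathcal T^*_T$ satisfies*
$$\left|t^*-\frac{\widetilde\nu\,T}{\widetilde\mu+\widetilde\nu}-\sigma(\widetilde\mu,\widetilde\nu,\widetilde u,\widetilde v)\right|\le\frac12+O(T^{-k}).$$
*In (R), the empirical rates are to be computed with $\|\cdot\|_M$ in place of $\|\cdot\|$.*

Pretraining can resume from unit $h^2$, so only the $h+2$ pilot units of fine-tuning are overhead. By comparison, the Lanczos procedure of [1] estimates $\theta^*$ alone, and its accuracy is left open there.

## 4 Conclusion

At almost every budget, the optimal split is determined, up to rounding and a small error, by the two residuals at the point where their lengths cross. The number of exceptions is controlled by conditioning. The bottleneck law of [1] is the large-budget limit of this description, and it persists for non-convex objectives with non-degenerate limits.

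We have not optimised the exponent $C_0$, and Theorem 3 gives no information in the ridgeless limit $\kappa\to\infty$. In the non-convex setting our constants depend on the instance. Stochastic gradients and manifolds of minimisers remain open.

## Appendix A. Additional notation

We write $a\lesssim b$ if $a\le\kappa^Cb$ for an absolute constant $C$. Since $\kappa\ge2$, this absorbs numerical factors. Put
$$F=\sqrt{f_T},\qquad A_t=\|x_t\|,\qquad A'_\tau=\|y_\tau\|,\qquad u_t=x_t/A_t,\qquad v_\tau=y_\tau/A'_\tau .$$
The failure of the residuals to be single modes is measured by the *defects*
$$\xi_t=\|u_{t+1}-u_t\|+|\mu(t+1)-\mu(t)|,\qquad \xi'_\tau=\|v_{\tau+1}-v_\tau\|+|\nu(\tau+1)-\nu(\tau)|.$$
Let $W=1+\lceil\kappa\ln(8\kappa^2)\rceil$, so that $W\lesssim1$ and $e^{(W+1)/\kappa}\lesssim1$. With sums over non-negative indices, set
$$E_T=\sum_{|t-t_b|\le W+1}\xi_t,\qquad E'_T=\sum_{|\tau-\tau_b|\le W+1}\xi'_\tau,\qquad D_T=E_T+E'_T+e^{-\tau_b/\kappa}.$$

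We repeatedly use $1-e^{-1/\kappa}\ge1/(2\kappa)$. We also use the inequality
$$\left\|\frac a{\|a\|}-\frac b{\|b\|}\right\|\le\frac{2\|a-b\|}{\|b\|},\tag{3}$$
which holds in any seminorm for which the denominators are positive.

## Appendix B. Proof sketch of Theorem 3

**Steps 1–2: A bounded window.** Away from $t_b$, one residual is much longer than the other, so they cannot cancel. This confines the optimum to within $W$ of $t_b$. The predictor is also close to $t_b$.

**Step 3: Local comparison.** Inside the window, each residual is a single mode up to a relative error $\lesssim D_T$. Since $\zeta$ is Lipschitz, Lemma 2 gives $\varepsilon_T\lesssim D_T$.

**Step 4: Summation over budgets.** The defects are square-summable. Apart from boundary cases, each defect enters $D_T$ for a bounded number of budgets.

**Step 5: The ridge rate.** Jensen's inequality gives $\xi_t\lesssim\Lambda/t$, and likewise for $\xi'_\tau$.

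## Appendix C. Missing proofs from Section 3

### C.1 Proof of Lemma 1

With $\tau=T-t$, we have $\Psi^\tau(\Phi^t(w_0))=\widehat w'-y_\tau+r_{t,\tau}$ and $\Phi^t(w_0)=\widehat w-x_t$. Subtracting gives the identity, and $r_{t,0}=-x_t$ is immediate. In (R), the discarded components lie in $\ker M$. This kernel is invariant under $e^{-\tau G'}$, because $M$ commutes with $G'$. Hence discarding them leaves $f_T$ unchanged.

The map $\Psi$ is $e^{-\underline\nu}$-Lipschitz, so $\|r_{t,\tau}\|_M\le\|r_{t,\tau}\|\le e^{-\tau/\kappa}A_t$. Now let $\tau\ge1$. In (S),
$$\|x_t+r_{t,\tau}\|_M\ge\omega\|x_t+r_{t,\tau}\|\ge\omega(1-e^{-1/\kappa})A_t.$$
In (R), commutation gives
$$\|(I-e^{-\tau G'})x_t\|_M\ge(1-e^{-1/\kappa})\|x_t\|_M\ge\omega(1-e^{-1/\kappa})A_t.$$
The common lower bound is at least $A_t/(2\kappa^2)$. ∎

### C.2 Proof of Lemma 2

Expand the two squares, and divide their difference by $2(\|a_0\|_M\|a_1\|_M\|b_0\|_M\|b_1\|_M)^{1/2}$. The result is
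$$e^z\sinh\beta-e^{-z}\sinh\alpha-\left(c_1e^{(\beta-\alpha)/2}-c_0e^{(\alpha-\beta)/2}\right).$$
The first two terms equal $S\sinh\big(z-\frac12\ln\frac{\sinh\alpha}{\sinh\beta}\big)$, where
$$S=2\sqrt{\sinh\alpha\sinh\beta}=e^{(\alpha+\beta)/2}\sqrt{(1-e^{-2\alpha})(1-e^{-2\beta})}.$$
Divide by $S$ and use that $\sinh$ is strictly increasing. ∎

### C.3 Proof of Theorem 3

We need two lemmas.

**Lemma 10 (Square-summable defects).** *Under the assumptions of Theorem 3, all the rates $\mu(t),\nu(\tau)$ lie in $[1/\kappa,\kappa]$, and $\sum_t\xi_t^2+\sum_\tau(\xi'_\tau)^2\lesssim1$.*

*Proof.* We treat pretraining; the argument for fine-tuning is identical. Let $\mathbf e_k$ be the residual after $k$ single iterations, so that $x_t=\mathbf e_{pt}$. Then
$$\mathbf e_{k+1}=C_k\mathbf e_k,\qquad C_k=I-\eta\int_0^1\nabla^2R_{\rm pre}(\widehat w-s\mathbf e_k)\,ds .$$
The matrix $C_k$ is symmetric, with spectrum in $[1-\eta\overline\lambda,1-\eta\underline\lambda]$. Hence $\mathbf e_k\ne0$ and $\mu(t)\in[\underline\mu,\overline\mu]$.

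Put $\epsilon_k=\|C_{k+1}-C_k\|/(1-\eta\overline\lambda)$. Since
$$\|C_{k+1}-C_k\|\le\tfrac12\eta\varrho\|\mathbf e_{k+1}-\mathbf e_k\|\le\tfrac12\eta^2\varrho\overline\lambda(1-\eta\underline\lambda)^k\|x_0\|,$$
we have $\sum_k\epsilon_k\le N/(2p)$.

Let $\mathbf n_k=\mathbf e_k/\|\mathbf e_k\|$, and define
$$\phi_k=\ln\langle \mathbf n_k,C_k\mathbf n_k\rangle,\qquad\psi_k=\ln\|C_k\mathbf n_k\|.$$
Both lie in $[-\overline\mu/p,0]$. The numbers $m_j=\langle \mathbf n_k,C_k^j\mathbf n_k\rangle$ are the moments of a probability measure on $(0,\infty)$, so $m_1\le m_2^{1/2}\le m_3/m_2$. Moreover,
$$m_3/m_2=\langle \mathbf n_{k+1},C_k\mathbf n_{k+1}\rangle\le e^{\phi_{k+1}}(1+\epsilon_k).$$
Therefore
$$\phi_k\le\psi_k\le\phi_{k+1}+\epsilon_k\le\psi_{k+1}+\epsilon_k .$$
It follows that
$$\|\mathbf n_{k+1}-\mathbf n_k\|^2=2(1-e^{\phi_k-\psi_k})\le2(\phi_{k+1}-\phi_k+\epsilon_k),$$
$$|\psi_{k+1}-\psi_k|\le\psi_{k+1}-\psi_k+2\epsilon_k .$$
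Both bounds telescope. Their sums are at most $(2\overline\mu+N)/p$ and $(\overline\mu+N)/p$, respectively.

Finally, $u_t=\mathbf n_{pt}$ and $\mu(t)=-\sum_{k=pt}^{pt+p-1}\psi_k$. The Cauchy–Schwarz and triangle inequalities give
$$\sum_t\|u_{t+1}-u_t\|^2\le2\overline\mu+N,\qquad\sum_t|\mu(t+1)-\mu(t)|\le\sum_k|\psi_{k+p}-\psi_k|\le\overline\mu+N.\qquad∎$$

**Lemma 11 (Stable comparison).** *Let $\kappa\ge2$, $\mu,\nu\ge1/\kappa$, $s\in\mathbb R$ and $0\le\epsilon\le1/(8\kappa)$. Suppose that $\|x\|_M,\|y\|_M>0$ and that, for $i=0,1$,*
$$\|e^{\mu(s+i)}a_i-x\|_M\le\epsilon\|x\|_M,\qquad\|e^{-\nu(s+i)}b_i-y\|_M\le\epsilon\|y\|_M .$$
*Then $\|a_1-b_1\|_M^2-\|a_0-b_0\|_M^2$ has the sign of $s+\frac12-\sigma(\mu,\nu,x,y)+\vartheta$, for some $|\vartheta|\lesssim\epsilon$.*

*Proof.* Use the notation of Lemma 2, and let $c=\cos_M(x,y)$. By (3) and $|\ln(1\pm\epsilon)|\le2\epsilon$, each of
$$|\alpha-\mu|,\qquad|\beta-\nu|,\qquad|c_i-c|,\qquad\left|z-\ln\frac{\|y\|_M}{\|x\|_M}-(\mu+\nu)\left(s+\tfrac12\right)\right|$$
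is at most $4\epsilon$. In particular, $\alpha,\beta\ge1/(2\kappa)$.

On the region $\alpha,\beta\ge1/(2\kappa)$, $|c_i|\le1$, both $1-e^{-2\alpha}$ and $1-e^{-2\beta}$ are at least $1/(2\kappa)$. Also, $\operatorname{arsinh}$ is $1$-Lipschitz. Hence all partial derivatives of $\zeta$ on this region are $O(\kappa^2)$, and
$$z-\zeta(\alpha,\beta,c_0,c_1)=(\mu+\nu)\left(s+\tfrac12-\sigma\right)+O(\kappa^2\epsilon).$$
Divide by $\mu+\nu\ge2/\kappa$ and apply Lemma 2. ∎

We now prove the theorem. Write $\mu=\mu(t_b)$, $\nu=\nu(\tau_b)$ and $\sigma=\sigma(\mu,\nu,x_{t_b},y_{\tau_b})$.

**Step 1: Every minimiser satisfies $|t^*-t_b|\le W$.** Lemma 1 and $\omega\ge1/\kappa$ give
$$\frac{A'_{T-t}}\kappa-2A_t\le F(t)\le2A_t+A'_{T-t},\qquad F(t)\ge\frac{A_t}{2\kappa^2}-A'_{T-t}\quad(t<T).\tag{4}$$

Suppose $t>t_b$. Then $t_b<T$, so $A_{t_b}\le A'_{\tau_b}$. Hence
$$F(t_b)\le3A'_{\tau_b},\qquad F(t)\ge\left(e^{(t-t_b)/\kappa}/\kappa-2\right)A'_{\tau_b}.$$
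Thus $t$ is not optimal if $t-t_b>\kappa\ln(5\kappa)$.

Suppose instead that $t\le t':=t_b-1$. Then $A_{t'}>A'_{T-t'}$, so
$$F(t')\le3A_{t'},\qquad F(t)\ge\left(e^{(t'-t)/\kappa}/(2\kappa^2)-1\right)A_{t'}.$$
Thus $t$ is not optimal if $t'-t>\kappa\ln(8\kappa^2)$.

**Step 2: The uniform bound $\varepsilon_T\lesssim1$.** Put $z_T=\ln(A'_{\tau_b}/A_{t_b})$. The definition of $t_b$ and the rate bounds of Lemma 10 give
$$z_T\ge0\ \text{ if }t_b<T,\qquad z_T\le2\kappa\ \text{ if }t_b>0.\tag{5}$$
Since $\mu,\nu\in[1/\kappa,\kappa]$ and $\omega\ge1/\kappa$, formula (2) gives
$$|(\mu+\nu)\sigma+z_T|\lesssim1.\tag{6}$$
Hence $\sigma_+\lesssim1$ if $t_b<T$, and $(-\sigma)_+\lesssim1$ if $t_b>0$. After projection onto $[0,T]$, we obtain $|\widehat t_T-t_b|\lesssim1$ in every case. Step 1 then gives $\varepsilon_T\lesssim1$.

**Step 3: The local bound $\varepsilon_T\lesssim D_T$.** By Step 2, we may assume $D_T\le\kappa^{-C}$, for an absolute constant $C$ of our choice.

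Let $t=t_b+s\in[T]$ with $|s|\le W+1$. Summing the defects between $t_b$ and $t$ gives
$$\|u_t-u_{t_b}\|\le E_T,\qquad|\ln(A_t/A_{t_b})+\mu s|\le(W+1)E_T.$$
By Lemma 1, $\|r_{t,T-t}\|_M\le e^{(W+1-\tau_b)/\kappa}A_t\lesssim D_TA_t$. Since $A_{t_b}\le\kappa\|x_{t_b}\|_M$, it follows that
$$\|e^{\mu s}(x_t+r_{t,T-t})-x_{t_b}\|_M\lesssim D_T\|x_{t_b}\|_M.$$
In the same way, and assuming only $(W+1)E'_T\le1$,
$$\|e^{-\nu s}y_{T-t}-y_{\tau_b}\|_M\lesssim E'_T\|y_{\tau_b}\|_M.\tag{7}$$

For $C$ large enough, Lemma 11 therefore applies to every adjacent pair in this window, with $\epsilon\lesssim D_T$. Let $t^*$ be a minimiser. If $t^*<T$, then $f_T(t^*+1)\ge f_T(t^*)$, so
$$\left(t_b+\sigma-t^*-\tfrac12\right)_+\lesssim D_T.$$
If $t^*>0$, then $f_T(t^*)\le f_T(t^*-1)$, so
$$\left(t^*-t_b-\sigma-\tfrac12\right)_+\lesssim D_T.$$
Both bounds persist when $t_b+\sigma$ is replaced by its projection $\widehat t_T$. After this replacement, the first is trivial for $t^*=T$ and the second is trivial for $t^*=0$. Hence $\varepsilon_T\lesssim D_T$.

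**Step 4: Summation over budgets.** By (6), we can fix $Q\lesssim1$ such that $\sigma$ has the sign of $-z_T$ whenever $|z_T|>Q$. We also require $Q\ge2\kappa$ and $e^Q\ge16\kappa^2$. There are three classes of budgets.

*Budgets with $|z_T|\le Q$.* The sequence $\ln A'_\tau$ decreases by at least $1/\kappa$ at each step. A given value of $t_b$ therefore occurs for at most $2Q\kappa+1$ of these budgets. The same holds for $\tau_b$, using $\ln A_t$. By Step 3, Cauchy–Schwarz and Lemma 10,
$$\sum_{T:\,|z_T|\le Q}\varepsilon_T^2\lesssim(2Q\kappa+1)\left[(2W+3)^2\sum_{j\ge0}\left(\xi_j^2+(\xi_j')^2\right)+\sum_{\tau\ge0}e^{-2\tau/\kappa}\right]\lesssim1.$$

*Budgets with $z_T<-Q$.* By (5), $t_b=T$. As $\sigma>0$, we have $\widehat t_T=T$. For $t<T$, (4) gives
$$F(t)\ge A_T/(2\kappa^2)-A'_0>A'_0\ge\|y_0\|_M=F(T).$$
Hence $\varepsilon_T=0$.

*Budgets with $z_T>Q$.* By (5), $t_b=0$ and $\tau_b=T$. As $\sigma<0$, we have $\widehat t_T=0$. Suppose that $E'_T\le\kappa^{-C}$ for a large absolute constant $C$. For $1\le t\le\min\{W,T\}$, (7) gives
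$$\|y_{T-t}\|_M\ge e^{1/\kappa}\left(1-\tfrac1{8\kappa}\right)\|y_T\|_M\ge\left(1+\tfrac1{2\kappa}\right)\|y_T\|_M.$$
Since $\|x_t+r_{t,\tau}\|_M\le2A_0$ for all $t,\tau$, we get
$$F(t)-F(0)\ge A'_T/(2\kappa^2)-4A_0>0.$$
By Step 1, the only minimiser is then $0$, so $\varepsilon_T=0$. Together with Step 2, this shows that $\varepsilon_T\lesssim E'_T$ throughout this class. Because $\tau_b=T$, Lemma 10 bounds the sum of $(E'_T)^2$ over the class by $\lesssim1$.

Adding the three classes proves the sum bound in (i). At most $4\kappa^{C_0}$ budgets can then have $\varepsilon_T\ge\frac12$, and at all the others $|t^*-\widehat t_T|<1$.

**Step 5: The ridge rate.** By Step 2, we may assume $T\ge8\kappa^2(W+2)\Lambda$. If $t\le T/(4\kappa^2)$, then
$$\ln(A'_{T-t}/A_t)\le\Lambda+\kappa t-(T-t)/\kappa<0.$$
Symmetrically, this logarithm is positive if $T-t\le T/(4\kappa^2)$. Hence $t_b,\tau_b\ge T/(4\kappa^2)-1$, and every index occurring in $E_T$ or $E'_T$ is at least $T/(8\kappa^2)$.

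Fix $t\ge1$, and let $\mu_i$ be the eigenvalue of $G$ on the range of $P_i$. Let $Z\ge0$ be the random variable equal to $\mu_i-\mu_{i^*}$ with probability $\|P_iu_t\|^2$, for $i\in\mathcal I$. Then
$$\mathbb Ee^{2tZ}=\frac{e^{-2t\mu_{i^*}}\|x_0\|^2}{A_t^2}\le\frac{\|x_0\|^2}{\|P_{i^*}x_0\|^2}\le e^{2\Lambda}.$$
The function $(1+\ln s)^2$ is concave on $[1,\infty)$. Jensen's inequality therefore gives $\mathbb E(1+2tZ)^2\le(1+2\Lambda)^2$, so that $(\mathbb EZ^2)^{1/2}\le2\Lambda/t$.

By (3),
$$\|u_{t+1}-u_t\|\le2\left\|\left(I-e^{-(G-\mu_{i^*}I)}\right)u_t\right\|\le2(\mathbb EZ^2)^{1/2}\le4\Lambda/t.$$
By Jensen's inequality again,
$$0\le\mu(t)-\mu_{i^*}=-\tfrac12\ln\mathbb Ee^{-2Z}\le\mathbb EZ\le2\Lambda/t.$$
Thus $\xi_t\le6\Lambda/t$, and likewise $\xi'_\tau\le6\Lambda/\tau$. It follows that $D_T\lesssim\Lambda/T$, and Step 3 proves (ii). ∎

### C.4 Proof of Proposition 4

Take $c_{\rm p}=c_{\rm f}=\eta=\eta'=1$ and $\gamma=\gamma'=\frac12$. Set
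$$G=\operatorname{diag}\left(1,1+\tfrac1J,\dots,1+\tfrac{J-1}J,1\right),\qquad G'=I,$$
$$\widehat w=J^{-1/2}(1,\dots,1,0),\qquad\Delta=(0,\dots,0,1).$$
The Hessians $I-e^{-G}$ and $I-e^{-G'}$ exceed $\frac12I$. They are therefore realised by invertible square designs, and suitable responses produce the stated minimisers.

Here $M=I$, $\kappa=2$, $\Lambda=1+\frac12\ln J$ and $\theta^*=\frac12$. The offset $s^*$ minimises $e^{-2s}/J+e^{2s}$, so $s^*=-\frac14\ln J$.

We have $A'_\tau=e^{-\tau}$. For $0\le t\le J$, comparison with an integral gives
$$A_t^2=\frac{e^{-2t}}J\sum_{i=0}^{J-1}e^{-2it/J}\asymp\frac{e^{-2t}}{1+t}.$$
Since $A_0>A'_T$ and $A_T<A'_0$, we have $0\le z_T\le2\kappa$. For $T\le J$, this reads
$$2t_b-T+\tfrac12\ln(1+t_b)=O(1).$$
Hence $1+t_b\asymp T$ and $t_b=\frac T2-\frac14\ln T+O(1)$. Step 1 above transfers this estimate to $t^*$.

At the equally spaced budgets $1,\frac{J+1}2,J$, the second difference of $t^*$ is $\frac14\ln J+O(1)$. That of an affine function is zero. One of the three errors is therefore at least $\frac1{16}\ln J-O(1)$. ∎

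### C.5 Proof of Theorem 5

From here on, except in Section C.7, the constants $c,C,\delta>0$ may depend on the problem and may change from line to line.

**Lemma 12.** *In (N), $x_t=e^{-\mu^*t}(u^*+O(e^{-\delta t}))$, where $u^*\ne0$, $Hu^*=\lambda u^*$ and $\mu^*=-p\ln(1-\eta\lambda)$. The analogous statement holds for $y_\tau$.*

*Proof.* The limit $\widehat w$ is a critical point. The tail of the trajectory lies in a ball about $\widehat w$ on which the Hessian conditions of (S) hold. The proof of Lemma 10 applies to this tail and shows that $\psi_k$ converges. Hence $\|\mathbf e_k\|=\rho^{k+o(k)}$ for some $\rho\in(0,1)$, and
$$\mathbf e_{k+1}=(I-\eta H)\mathbf e_k+\mathbf h_k,\qquad \|\mathbf h_k\|=O(\|\mathbf e_k\|^2)=O(\rho^{3k/2}).$$
For an eigenvalue $a$ of $I-\eta H$ with projector $P$,
$$P\mathbf e_k=a^kP\mathbf e_0+\sum_{j<k}a^{k-1-j}P\mathbf h_j .$$
If $a<\rho$, this is $O((k+1)\max\{a,\rho^{3/2}\}^k)$. If $a\ge\rho$, it equals $a^kU_a+O(\rho^{3k/2})$, where $U_a=P\mathbf e_0+\sum_{j\ge0}a^{-1-j}P\mathbf h_j$.

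The relation $\|\mathbf e_k\|=\rho^{k+o(k)}$ forces $U_a=0$ for every $a>\rho$. It then forces $\rho$ to be an eigenvalue with $U_\rho\ne0$. Take $u^*=U_\rho$ and $k=pt$. ∎

**Step 1: Expansions.** In (R), the conclusion of Lemma 12 follows from the spectral decomposition, with $u^*=P_{i^*}\widehat w$ and $v^*=P'_{j^*}\Delta$. In both settings $\|u^*\|_M,\|v^*\|_M>0$, and $\|y_\tau\|_M>0$ for every $\tau$. Hence $\|y_\tau\|_M\ge ce^{-\nu^*\tau}$ for every $\tau$.

We claim that there is $t_0$ with
$$\|r_{t,\tau}\|\le Ce^{-\delta\tau}\|x_t\|\qquad(t\ge t_0,\ \tau\ge0).\tag{8}$$
This is immediate in (R). In (N), choose an open ball about $\widehat w'$ that $\Psi$ maps into itself as a strict contraction. It contains $\Psi^{\tau_0}(\widehat w)$ for some $\tau_0$. By continuity, it also contains $\Psi^{\tau_0}(\widehat w-x_t)$ for all large $t$. The maps $\Psi^\tau$ with $\tau\le\tau_0$ are Lipschitz near $\widehat w$, and the later steps contract. This proves (8).

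Thus, for $t\ge t_0$ and $\tau\ge0$,
$$x_t+r_{t,\tau}=e^{-\mu^*t}\left(u^*+O(e^{-\delta t}+e^{-\delta\tau})\right),\qquad y_\tau=e^{-\nu^*\tau}\left(v^*+O(e^{-\delta\tau})\right).\tag{9}$$
Enlarge $t_0$ so that $\|x_t+r_{t,\tau}\|_M\ge\frac12e^{-\mu^*t}\|u^*\|_M$ whenever $t,\tau\ge t_0$.

**Step 2: Excluding the tails.** Put $m^*=\mu^*\theta^*=\nu^*(1-\theta^*)$, and write $t=\theta^*T+s$. For large $T$ we have $F(\lfloor\theta^*T\rfloor)\le Ce^{-m^*T}$, whereas
$$e^{m^*T}F(t)\ge\begin{cases}ce^{\nu^*s}-C,&s\ge0,\\ ce^{-\mu^*s}-C,&s\le0,\ t\ge t_0.\end{cases}$$
Hence every minimiser $t^*\ge t_0$ has $s=O(1)$. This conclusion does not use (NH). Since $\min F\to0$, condition (NH) excludes the finitely many $t<t_0$ once $T$ is large.

**Step 3: Rounding.** For $s=O(1)$, the relative errors in (9) are $O(e^{-\delta T})$. Apply Lemma 11 with $x=e^{-m^*T}u^*$ and $y=e^{-m^*T}v^*$, using $\max\{2,1/\mu^*,1/\nu^*\}$ in place of $\kappa$. It shows that $f_T(t+1)-f_T(t)$ has the sign of $s+\frac12-\sigma^*+O(e^{-\delta T})$.

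Taking $t=t^*$ and $t=t^*-1$ proves the bound for large $T$. Increasing $C$ covers the remaining budgets. ∎

### C.6 Proof of Theorem 7

If $\|x_t\|_M=0$, then $r_{t,\tau}\in\ker M$, so $F(t)=\|y_{T-t}\|_M$. This is strictly increasing in $t$, because $M$ commutes with $G'$. Among the hitting times, only $t_{\rm h}$ can therefore be optimal. Moreover, $F(t_{\rm h})=O(e^{-\nu^*T})$.

Let $T$ be large, and let $t^*\ne t_{\rm h}$ be a minimiser. A non-hitting time $t<t_0$ has $F(t)\to\|x_t\|_M>0$, so $t^*\ge t_0$. By Step 2 of Section C.5, $t^*=\theta^*T+s$ with $s=O(1)$.

We have $F(t^*)\le F(t_{\rm h})$ and $\nu^*>m^*$. Together with (9), this gives
$$\|e^{-\mu^*s}u^*-e^{\nu^*s}v^*\|_M=O(e^{-\delta T}).$$
The square of the left-hand side equals
$$\left(e^{-\mu^*s}\|u^*\|_M-e^{\nu^*s}\|v^*\|_M\right)^2+2\left(1-\cos_M(u^*,v^*)\right)e^{(\nu^*-\mu^*)s}\|u^*\|_M\|v^*\|_M .$$
For large $T$, the second term forces $\cos_M(u^*,v^*)=1$. In that case
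$$s^*=\frac{\ln(\|u^*\|_M/\|v^*\|_M)}{\mu^*+\nu^*},$$
and the first term forces $|s-s^*|=O(e^{-\delta T})$.

If this happened at both $T$ and $T+1$, two integers would differ by $\theta^*+o(1)$. That is impossible for large $T$, since $0<\theta^*<1$. Hence $\mathcal T^*_T=\{t_{\rm h}\}$ for infinitely many $T$, and $t^*/T$ does not converge to $\theta^*$. The converse follows from Theorem 5. ∎

### C.7 Proof of Proposition 8

By [11, Theorem II.13], with probability at least $1-2e^{-s^2/2}$, all $\min\{n',d\}$ singular values of $X'$ lie in
$$\left[|\sqrt{n'}-\sqrt d|-s,\ \sqrt{n'}+\sqrt d+s\right].$$
Take $s=\frac12|\sqrt{n'}-\sqrt d|$, and put $b=2(1+\sqrt\chi)$. On this event, $\|\widehat\Sigma'\|^{1/2}\le b$. Since $v_\tau$ lies in the range of $\widehat\Sigma'$, we also have $\|v_\tau\|_M\ge|1-\sqrt\chi|/(2b)$.

Almost surely, every non-zero $P_i\widehat w$ is active. Then $u_t=e^{-tG}\widehat w/\|e^{-tG}\widehat w\|$, which does not depend on $X'$. Extend this curve to real $t\ge0$.

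The function $\ln\|e^{-tG}\widehat w\|$ is convex in $t$. Hence each non-zero coordinate $\|P_iu_t\|\in(0,1]$ is log-concave, and so has total variation at most $2$. The curve therefore has length at most $2d$. It contains a $1/(4b)$-net of at most $1+8bd$ points.

For a fixed unit vector $u$, the chi-square Chernoff bound gives $\mathbb P(\|u\|_{\widehat\Sigma'}<\frac12)\le e^{-n'/8}$. Take a union bound over the net and intersect with the event above. We obtain $\|u_t\|_{\widehat\Sigma'}\ge\frac12-\frac14$ for every $t$, and hence $\|u_t\|_M\ge1/(4b)$. ∎

### C.8 Proof of Proposition 9

In (R), all vector identities below are read modulo $\ker M$. This suffices, because there the empirical rates and $\sigma$ depend only on $M$-inner products.

For the pretraining sequence and $j\in\{h,h+1\}$, the expansion of $x_t$ gives
$$d_j=x_j-x_{j+1}=e^{-\mu^*j}\left((1-e^{-\mu^*})u^*+O(e^{-\delta h})\right).$$
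Hence $\widetilde\mu=\mu^*+O(e^{-\delta h})$ and $\widetilde u=u^*+O(he^{-\delta h})$.

For the pilot run, (8) gives $d_j=y_j-y_{j+1}+O(e^{-\mu^*h^2})$. The last term is $O(e^{-(\nu^*+\delta)h})$, so the same estimates hold for $\widetilde\nu$ and $\widetilde v$.

Both $\sigma$ and $\nu/(\mu+\nu)$ are Lipschitz near $(\mu^*,\nu^*,u^*,v^*)$. The estimated split therefore differs from $\theta^*T+\sigma^*$ by $O((T+h)e^{-\delta h})$. Since $h=\lceil\ln^2T\rceil$, this is $O(T^{-k})$ for every $k$. Theorem 5 completes the proof. ∎
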